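# TEST SETS FOR STABLE STRONG DUALITY IN FINITE-DIMENSIONAL COMPOSED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set $\mathcal V$ of linear perturbations is a test set for a class of convex problems if, in that class, strong duality on $\mathcal V$ forces strong duality for every linear perturbation. We study composed problems on $\mathbb R^n$, $n\ge2$, with finite-valued continuous inner and outer maps, a $C^1$ constraint map, and an objective that is finite near the feasible set. The constraint cone is a fixed cone $\mathcal K$ times an orthant of any dimension. Suppose that the objective is strongly convex on the feasible set. If $\mathcal K$ is polyhedral, the test sets are exactly the sets meeting every solid paraboloid. If $\mathcal K$ is a non-polyhedral product of nice cones and cones of dimension at most three, they are exactly the sets meeting every open half-cylinder. For one four-dimensional cone they are exactly the sets meeting every ray. For these objectives, integer perturbations suffice if and only if $\mathcal K$ is polyhedral. We also treat three other classes of problems over arbitrary closed convex cones, and obtain sharp lower bounds on the size of a test set in each of these cases.

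**Keywords:** *composed convex optimization, nice cones, stable strong duality, test sets, visibility.*

## 1. Introduction

A duality theorem is most useful when it survives changes of the objective. Strong duality that persists under all linear perturbations is called stable. This property and its zero-gap variant have been characterized by conditions on epigraphs of conjugate functions in many settings (Burachik et al., 2006; Jeyakumar & Li, 2009; Bot, 2010; Dinh et al., 2025).

Dang and Tran (2026) considered the pair

$$(\mathrm{CCP}_{x^*})\qquad \inf_{(H\circ K)(x)\in -T_+}\big[(f\circ F)(x)+g(x)-\langle x^*,x\rangle\big],$$

$$(\mathrm{CCD}_{x^*})\qquad \sup_{\substack{(\gamma,\lambda)\in\operatorname{dom}f^*\times T_+^*\\ \kappa\in\operatorname{dom}(\lambda H)^*}}\big[-(\gamma F+g+\kappa K)^*(x^*)-f^*(\gamma)-(\lambda H)^*(\kappa)\big].$$

Their Theorem 7 states that strong duality holds for all $x^*$ in a set $\mathcal V$ ($\mathcal V$-stable strong duality) exactly when a qualifying set $\mathcal Q$ is closed regarding $\mathcal V\times\mathbb R$. The set $\mathcal V$ is arbitrary there, but to deduce stable strong duality and duality for DC (difference of convex) programs they take $\mathcal V=X^*$.

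Another line of work explains why multipliers fail to exist. It includes facial reduction (Borwein & Wolkowicz, 1981), the study of differentiable convex systems (Li, 1997; Burke & Deng, 2009), and criteria for badly behaved conic systems (Pataki, 2007, 2017; Liu & Pataki, 2018). These results concern a given system, and any bad objective they produce depends on that system.

We ask how far $\mathcal V=X^*$ can be reduced when $\mathcal V$ is fixed before the problem is known. Call $\mathcal V$ a *test set* for a class of problems if $\mathcal V$-stable strong duality implies stable strong duality throughout the class. We know of no earlier characterization of such sets. Under the finite-dimensional assumption (A) of Section 2, our contributions are the following.

- We determine the test sets for three classes of problems over every closed convex cone. For strongly convex objectives, we determine them over all products of nice cones and cones of dimension at most three. This covers second-order, semidefinite and exponential cone constraints. A four-dimensional cone behaves differently (Theorem 4).
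- We find exactly how sparse a test set can be (Theorem 5).
- For strongly convex objectives, we show that $\mathbb Z^n$ is a test set exactly over polyhedral cones. Over a non-polyhedral product as above, $n$ lattices can suffice and $n-1$ never do (Corollary 1).

Section 2 fixes the setting. Section 3 describes the set where strong duality fails, and Section 4 derives the results on test sets. Section 5 contains applications and an example.

## 2. Preliminaries

Let $X=X^*=\mathbb R^n$, $n\ge2$, with Euclidean norm $|\cdot|$. Let $Y,Z,T$ be finite-dimensional spaces ordered by closed convex cones $Y_+,Z_+,T_+$. As in Dang and Tran (2026), $g$ is proper, convex and lower semicontinuous, the maps $f,F,H,K$ are convex for these orders, and $f,H$ are increasing. Put

$$\varphi=f\circ F+g,\qquad G=H\circ K,\qquad A=G^{-1}(-T_+),\qquad p=(\varphi+i_A)^*,$$

where $i_A$ is the indicator function. The value of $(\mathrm{CCP}_{x^*})$ is $-p(x^*)$. We assume throughout:

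**(A)** *The maps $f,F,H,K$ are finite-valued and continuous, $G$ is $C^1$, $A\neq\emptyset$, and $g$ is finite on a neighborhood of $A$.*

No Slater condition is imposed. By (A), $\partial\varphi$ is nonempty and locally bounded on $A$. We write $\sigma_A$ for the support function of $A$, $N_A$ for its normal cone, and $L$ for the subspace parallel to its affine hull. For $x\in A$, the *multiplier cone* is

$$M(x)=\{\nabla(\lambda G)(x):\lambda\in T_+^*,\ \langle\lambda,G(x)\rangle=0\}\subset N_A(x).$$

The *failure set* $\mathcal F$ consists of those $x^*$ for which the primal and dual values differ or the dual value is not attained. Thus $\mathcal V$-stable strong duality means $\mathcal V\cap\mathcal F=\emptyset$. The dual is always consistent, so $\mathcal F\subset\operatorname{dom}p$ by weak duality.

**Lemma 1.** *Let $x^*\in\operatorname{dom}p$. Then $x^*\notin\mathcal F$ if and only if some $\lambda\in T_+^*$ satisfies*

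$$\varphi(x)+\lambda G(x)-\langle x^*,x\rangle\ge -p(x^*)\quad\text{for all }x\in X.\tag{1}$$

*If $\bar x$ solves $(\mathrm{CCP}_{x^*})$, this is equivalent to $x^*\in\partial\varphi(\bar x)+M(\bar x)$.*

*Proof.* A dual solution of value $-p(x^*)$ gives (1) by the Young–Fenchel inequality. Conversely, assume (1) and set

$$v(y,z)=\inf_x\,[f(F(x)+y)+g(x)+\lambda H(K(x)+z)-\langle x^*,x\rangle].$$

This function is convex, never equals $+\infty$, and has $v(0,0)=-p(x^*)$. Hence it has a subgradient $(\gamma,\kappa)$ at the origin. Substituting $y=y'-F(x)$ and $z=z'-K(x)$ in the subgradient inequality, and taking suprema over $y',z'$, gives

$$(\gamma F+g+\kappa K)(x)-\langle x^*,x\rangle\ge-p(x^*)+f^*(\gamma)+(\lambda H)^*(\kappa).$$

So $(\gamma,\kappa,\lambda)$ is a dual solution of value $-p(x^*)$. The last assertion is Fermat's rule with complementary slackness. □

**Lemma 2.** *If a differentiable convex function $h$ on $X$ vanishes on $A$, then $\nabla h$ is constant on $A$, with value in $L^\perp$.*

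*Proof.* Take $\hat x\in\operatorname{ri}A$ and put $\ell=\langle\nabla h(\hat x),\cdot-\hat x\rangle\le h$. Since $\ell\le0$ on $A$ and $\ell(\hat x)=0$, we have $\ell=0$ on $A$. Every point of $A$ therefore minimizes $h-\ell$. □

A closed convex cone $\mathcal K$ is *nice* if $\mathcal K^*+E^\perp$ is closed for every face $E$. Equivalently, every linear functional on $\operatorname{span}E$ that is nonnegative on $E$ extends to an element of $\mathcal K^*$. Polyhedral, second-order and semidefinite cones are nice (Pataki, 2007). We call a cone *standard* if it is a finite product of nice cones and closed convex cones of dimension at most three. The exponential cone is standard but not nice.

**Lemma 3** (Mirkil, 1957). *A finite-dimensional closed convex cone is polyhedral if all its linear images in $\mathbb R^2$ are closed.*

Given a unit vector $e$, write vectors as $u+te$ with $u\perp e$. We use five families of sets, in which $e$, $a\in\mathbb R^n$ and $C,\varepsilon>0$ are arbitrary:

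- *cones* $\{t>C(1+|u|)\}$;
- *paraboloids* $\{t>C(1+|u|^2)\}$;
- *epigraphs* $\{t>\omega(u)\}$, where $\omega:e^\perp\to\mathbb R$ is convex;
- *half-cylinders* $a+\{|u|<\varepsilon,\ t>0\}$;
- *rays* $a+\{u=0,\ t>0\}$.

## 3. The failure set

### 3.1. Sets contained in a nonempty failure set

**Theorem 1 (Arbitrary cones).** *If $\mathcal F\ne\emptyset$, then $\mathcal F$ contains a ray.*

*Proof.* Let $x^*\in\mathcal F$. Since $\varphi$ is continuous at a point of $A$, we can write $x^*=a+d$ with $p(x^*)=\varphi^*(a)+\sigma_A(d)$. Here $d\neq0$, as otherwise (1) holds with $\lambda=0$.

Along a minimizing sequence $(x_k)$ of $(\mathrm{CCP}_{x^*})$, we must have both $\langle a,x_k\rangle-\varphi(x_k)\to\varphi^*(a)$ and $\langle d,x_k\rangle\to\sigma_A(d)$. Hence

$$p(a+td)=\varphi^*(a)+t\sigma_A(d)\qquad(t\ge0).$$

Suppose that $\lambda$ satisfies (1) at $a+td$ for some $t\ge1$. Combine that inequality and $\varphi-\langle a,\cdot\rangle\ge-\varphi^*(a)$ with weights $1/t$ and $1-1/t$. Then $\lambda/t$ satisfies (1) at $x^*$, a contradiction. □

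**Theorem 2 (Polyhedral cones).** *Let $T_+$ be polyhedral and $\mathcal F\neq\emptyset$.*

(a) *If $A$ contains no line, then $\mathcal F$ contains a cone $\{t>C(1+|u|)\}$.*

(b) *If $p$ is finite everywhere, then $\mathcal F$ contains an epigraph.*

(c) *If $\varphi$ is strongly convex on $A$, then $\mathcal F$ contains a paraboloid.*

*Proof.* Let $\lambda_1,\dots,\lambda_m$ generate $T_+^*$, and put $G_i=\lambda_iG$. Let $I$ index the $G_i$ that vanish on $A$. Fix $\hat x\in\operatorname{ri}A$, so that $G_j(\hat x)<0$ for $j\notin I$. For $i\in I$ put $\ell_i=\langle\nabla G_i(\hat x),\cdot-\hat x\rangle\le G_i$, and define

$$A'=\{x:\ \ell_i(x)\le0\ (i\in I),\ \ G_j(x)\le0\ (j\notin I)\}\supset A.$$

The nonaffine constraints of this system hold strictly at its feasible point $\hat x\in\operatorname{int}\operatorname{dom}\varphi$. So the problem of minimizing $\varphi-\langle x^*,\cdot\rangle$ over $A'$ has multipliers whenever its value is finite (Rockafellar, 1970, Theorem 28.2). If $A'\cap\operatorname{dom}\varphi=A$, these multipliers would give (1) for every $x^*\in\operatorname{dom}p$. Hence there is $x_1\in(A'\cap\operatorname{dom}\varphi)\setminus A$.

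Let $x\in A$. We have $\langle\nabla G_i(x),x_1-x\rangle\le0$ for every constraint active at $x$. This follows from Lemma 2 for $i\in I$, and from convexity otherwise. If $x^*\in\partial\varphi(x)+M(x)$, it follows that $\varphi(x_1)-\langle x^*,x_1\rangle\ge\varphi(x)-\langle x^*,x\rangle$. Minimizers exist whenever $x^*\in\operatorname{int}\operatorname{dom}p$, so Lemma 1 gives

$$\{x^*\in\operatorname{int}\operatorname{dom}p:\ \langle x^*,x_1\rangle-\varphi(x_1)>p(x^*)\}\subset\mathcal F.\tag{2}$$

Choose a unit vector $e$ with $\delta:=\langle e,x_1\rangle-\sigma_A(e)>0$.

(b) For $t\ge0$ we have $p(u+te)\le p(u)+t\sigma_A(e)$. By (2), $\mathcal F$ contains the epigraph defined by

$$\omega(u)=\max\{0,\ \delta^{-1}(p(u)-\langle u,x_1\rangle+\varphi(x_1))\}.$$

(c) Here $p(u)=O(1+|u|^2)$, and the same bound holds for $\omega$.

(a) The set $\operatorname{dom}\sigma_A$ has interior points. Moving $e$ slightly toward one and normalizing, we may assume that $e$ is interior. For some $\eta>0$ we then have $\langle e+b,x_1\rangle-\sigma_A(e+b)\ge\delta/2$ whenever $|b|<\eta$. Fix $a\in\operatorname{dom}\varphi^*$. Since $p(a+v)\le\varphi^*(a)+\sigma_A(v)$, (2) shows that $\mathcal F$ contains $\{a+t(e+b):t>t_0,\ |b|<\eta\}$ for some $t_0$. This set contains $\{t>C(1+|u|)\}$ for large $C$. □

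**Theorem 3 (Standard cones).** *Let $T_+$ be standard, let $p$ be finite everywhere, and let $\varphi$ be strictly convex on $A$. If $\mathcal F\ne\emptyset$, then $\mathcal F$ contains a half-cylinder.*

*Proof.* The function $\varphi+i_A$ grows superlinearly. Each $(\mathrm{CCP}_{x^*})$ has a unique solution $\bar x(x^*)=\nabla p(x^*)$, which depends continuously on $x^*$. Assume that $\mathcal F$ contains no half-cylinder. We prove that $M(x)=N_A(x)$ for all $x\in A$. The subdifferential sum rule and Lemma 1 then give $\mathcal F=\emptyset$.

*Step 1. The minimal face.* Fix $\hat x\in\operatorname{ri}A$, and let $E$ be the face of $T_+$ with $-G(\hat x)\in\operatorname{ri}E$. Any $x\in A$ occurs with positive weight in a convex combination of points of $A$ equal to $\hat x$. Convexity of $G$ therefore gives $-G(x)\in E$. Differentiating toward other points of $A$, we obtain

$$DG(x)L\subset\operatorname{span}E\qquad(x\in A).$$

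Put $M_0=\{\nabla(\lambda G)(\hat x):\lambda\in T_+^*\cap E^\perp\}$. By Lemma 2, $M_0\subset L^\perp\cap M(x)$ for all $x\in A$. For $x\in\operatorname{ri}A$, exchanging $x$ and $\hat x$ shows that $-G(x)\in\operatorname{ri}E$, and so $M(x)=M_0$.

We claim that $M_0=L^\perp$. Otherwise some unit vector $e\in L^\perp$ is nonpositive on the convex cone $M_0$. Take $a\in\partial\varphi(\hat x)$. For small $b$ and all $t$, the point $\bar x(a+b+te)=\bar x(a+b)$ lies in a fixed compact subset of $\operatorname{ri}A$, on which $\partial\varphi$ is bounded by some $C$. By Lemma 1, $a+b+te\in\mathcal F$ as soon as $\langle a+b+te,e\rangle>C$. This puts a half-cylinder in $\mathcal F$, which proves the claim.

*Step 2. The graph of $M$ is dense in the graph $\mathcal N$ of $N_A$.* Let $(x,d)\in\mathcal N$ with $d\ne0$, and take $a\in\partial\varphi(x)$. By assumption there are $t_k\to\infty$ and $b_k\to0$ with $v_k=a+t_kd+b_k\notin\mathcal F$. Put $x_k=\bar x(v_k)$. Since $\langle d,x_k-x\rangle\le0$, optimality gives

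$$\varphi(x_k)-\langle a+b_k,x_k\rangle\le\varphi(x)-\langle a+b_k,x\rangle.$$

Hence $(x_k)$ is bounded, and its only cluster point is $\bar x(a)=x$. Write $v_k=a_k+m_k$ with $a_k\in\partial\varphi(x_k)$ and $m_k\in M(x_k)$. The $a_k$ are bounded, so $(x_k,m_k/t_k)\to(x,d)$.

*Step 3. Reduced multipliers.* Write $T_+=\prod\mathcal K_i$, $E=\prod E_i$ and $G=(G_i)$, with each $\mathcal K_i$ nice or of dimension at most three. Let $E_i^*$ be the dual cone of $E_i$ in $(\operatorname{span}E_i)^*$, and let $D_i$ consist of the restrictions of elements of $\mathcal K_i^*$. Since $\mathcal K_i\cap\operatorname{span}E_i=E_i$, the cone $D_i$ is dense in $E_i^*$.

Call $i$ *defective* if $D_i\ne E_i^*$. In that case $\mathcal K_i$ is not nice and $E_i\neq\mathcal K_i$, so $\dim E_i\le2$. As $D_i$ is not closed, $E_i^*$ is a pointed two-dimensional cone. Denote its generators by $\alpha_i,\beta_i$. The cone $D_i$ contains $0$ and the interior of $E_i^*$.

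A *reduced multiplier* of $(x,d)\in\mathcal N$ is an element $\mu\in\prod E_i^*$ such that

$$\langle\mu,G(x)\rangle=0,\qquad \langle d,h\rangle=\langle\mu,DG(x)h\rangle\quad(h\in L).$$

Since $L^\perp\subset M(x)$, we have $d\in M(x)$ exactly when $(x,d)$ has a reduced multiplier in $\prod D_i$.

Call a defective index $i$ *blocked* at $x\in A$ if every nonzero element of $D_i$ is negative at $G_i(x)$. Equivalently, $G_i(x)\ne0$ and those of $\alpha_i,\beta_i$ that belong to $D_i$ are negative at $G_i(x)$. This condition is open in $A$. A set of indices is blocked if all its members are. We claim:

$(*)$ *If $(x_k,d_k)\in\mathcal N$ converges to $(x,d)$ and $J$ is blocked at every $x_k$, then $(x,d)$ has a reduced multiplier with $\mu_i=0$ for all $i\in J$.*

By Step 2 and openness, we may assume $d_k=\nabla(\lambda_kG)(x_k)$ with $\lambda_k\in T_+^*$ and $\langle\lambda_k,G(x_k)\rangle=0$. Let $\mu^k$ be the restriction of $\lambda_k$ to $\operatorname{span}E$. Complementarity holds in each factor, so $\mu^k_i=0$ for $i\in J$. Since $-G(\hat x)\in\operatorname{ri}E$ and $\lambda_kG$ is convex, there is $c>0$ with

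$$c|\mu^k|\le\langle\mu^k,-G(\hat x)\rangle\le\langle d_k,x_k-\hat x\rangle.$$

Thus $(\mu^k)$ is bounded, and any cluster point proves $(*)$.

*Step 4. Removing the defects.* Suppose that $(x,d)\in\mathcal N$ and $d\notin M(x)$. Choose a maximal set $J$ of defective indices that is blocked along some sequence $(x_k,d_k)\to(x,d)$ in $\mathcal N$. The empty set qualifies, so $J$ exists. Let $\Lambda$ be the set of reduced multipliers of $(x,d)$ that vanish on $J$. It is convex, and nonempty by $(*)$. By averaging, choose $\mu\in\Lambda$ in which every coefficient of an $\alpha_i$ or $\beta_i$ that is positive somewhere on $\Lambda$ is positive.

Some $\mu_i$ lies outside $D_i$. Then $i$ is defective and $i\notin J$. After renaming the generators, $\mu_i$ is a positive multiple of $\beta_i\notin D_i$. Consequently,

$$\text{the coefficient of }\alpha_i\text{ is zero throughout }\Lambda.\tag{3}$$

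Extend $\alpha_i$ linearly and put $q=\langle\alpha_i,G_i(\cdot)\rangle$. This function is $C^1$. It is nonpositive and convex on $A$, because $\alpha_i$ is a limit of elements of $D_i$. The index $i$ is blocked wherever $q<0$ on $A$. By maximality of $J$, there is therefore $r>0$ such that

$$(z,w)\in\mathcal N,\ \ |z-x|<r,\ \ |w-d|<r,\ \ J\text{ blocked at }z\quad\Longrightarrow\quad q(z)=0.\tag{4}$$

Let $\Gamma$ bound $|\nabla q|$ on the ball of radius $r$ about $x$, and fix $\varepsilon>0$ with $3\varepsilon\Gamma<r/2$. Take $k$ so large that $|x_k-x|<r$ and $|d_k-d|<r/2$. Then $q(x_k)=0$. For $\tau>0$, let $z_\tau$ minimize

$$-\langle d_k,z\rangle+\varepsilon q(z)+\frac{|z-x_k|^2}{2\tau}$$

over $A$. Comparing with $x_k$ and using $d_k\in N_A(x_k)$, we get

$$\frac{|z_\tau-x_k|^2}{2\tau}\le\varepsilon\big(q(x_k)-q(z_\tau)\big)\le\varepsilon\Gamma|z_\tau-x_k|.\tag{5}$$

For small $\tau$, then, $|z_\tau-x|<r$ and $J$ is blocked at $z_\tau$. Moreover, the vector

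$$w_\tau=d_k-\varepsilon\nabla q(z_\tau)-(z_\tau-x_k)/\tau\in N_A(z_\tau)$$

satisfies $|w_\tau-d_k|\le3\varepsilon\Gamma$. Now (4) gives $q(z_\tau)=0$, and (5) gives $z_\tau=x_k$. Hence $d_k-\varepsilon\nabla q(x_k)\in N_A(x_k)$ for all large $k$.

By $(*)$, the pair $(x,d-\varepsilon\nabla q(x))$ has a reduced multiplier vanishing on $J$. Since $q(x)=0$, adding $\varepsilon\alpha_i$ to it produces an element of $\Lambda$. This contradicts (3). □

**Remark 1.** Isolating the constraints that vanish on $A$, and passing to the minimal face, are classical devices (Borwein & Wolkowicz, 1981; see also Li, 1997). The role of niceness in extending multipliers is also known (Borwein & Wolkowicz, 1981; Pataki, 2007). The new points are the resulting shapes inside $\mathcal F$, and Step 4, which handles factors where multipliers need not extend.

### 3.2. Problems with small failure sets

Fix a closed convex cone $\mathcal K$. A *problem over $\mathcal K$* is a problem satisfying (A) with $T_+=\mathcal K\times\mathbb R^m_+$ for some $m\ge0$. Scalar constraints are available over every $\mathcal K$: list them in $K$ and take $H(z)=(0,z)$.

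In the following constructions $f\circ F=0$. We write $x=(\xi,s)$ and $x^*=(u,t)$ in $\mathbb R^{n-1}\times\mathbb R$.

**Lemma 4.** *Over every $\mathcal K$, each of the following is a failure set:*

(a) *$\{u=0,\ t>0\}$;*

(b) *$\{t>C|u|\}$, for any $C>0$, with $A$ compact;*

(c) *$\{t>\omega(u)\}$, for any finite convex $\omega$ of superlinear growth, with $p$ finite everywhere. If $\omega=C(1+|\cdot|^2)$, the objective is strongly convex on $A$.*

*Proof.* In all three cases impose $s^2\le0$ and $-s\le0$. These constraints contribute $\{0\}\times(-\infty,0]$ to $M(x)$.

(a) Take $g=0$. Then $\operatorname{dom}p=\{u=0\}$, and Lemma 1 gives the claim.

(b) Take $g=0$ and add the constraint $|\xi|^2+2Cs-1\le0$. For $u\ne0$ the minimizer is $(u/|u|,0)$, and the new multiplier must equal $|u|/2$. For $u=0$ use the minimizer $0$. In both cases Lemma 1 gives strong duality exactly when $t\le C|u|$.

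(c) Take

$$g(\xi,s)=\sup_w\,[\langle w,\xi\rangle+(s-1)\omega(w)].$$

For $s<1$ this equals $(1-s)\omega^*(\xi/(1-s))$, which is finite. Thus (A) holds, $g(\cdot,0)=\omega^*$, and $p(u,t)=\omega(u)$. If $t\le\omega(u)$, then (1) holds with multipliers $(0,\omega(u)-t)$.

Conversely, suppose that (1) holds with $(\lambda_1,\lambda_2)$. Evaluating it at $((1-s)\xi_0,s)$, where $\xi_0\in\partial\omega(u)$, gives

$$s(\omega(u)-t-\lambda_2)+\lambda_1s^2\ge0\qquad(0<s<1).$$

Hence $t\le\omega(u)$. Finally, for $\omega=C(1+|\cdot|^2)$ we have $\omega^*(\xi)=|\xi|^2/(4C)-C$. □

**Lemma 5.** *Let $\mathcal K$ be non-polyhedral, $\delta>0$ and $\tau\in\{0,1\}$. There is a problem over $\mathcal K$ with compact feasible set, objective $\frac\tau2|x|^2$, and*

$$\mathcal F=\{|u|\le\tau\delta,\ t>0\}.$$

*Proof.* By Lemma 3 there is a linear map $B$ on $\mathbb R^2$ such that $D=B^*\mathcal K^*$ is not closed. The closure of $D$ is a sector of angle in $(0,\pi]$, and $D$ misses one of its open boundary rays. Choose coordinates with $(0,1)$ on that ray and $(1,0)$ in the interior of the sector. Then

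$$\{\kappa_1>0,\ \kappa_2\ge0\}\subset D\subset\{\kappa_1\ge0\}.$$

Put $T_+=\mathcal K\times\mathbb R_+$ and $H(z)=(Bz,-z_2)$. We obtain

$$H^*T_+^*=\{\kappa_1>0\}\cup\{\kappa_1=0,\ \kappa_2\le0\}.$$

So $H$ is increasing for $Z_+=\mathbb R_+\times\{0\}$, and $H(z)\in-T_+$ exactly when $z_1\le0$ and $z_2=0$. The map $K(\xi,s)=(|\xi|^2-\delta^2,s)$ is $Z_+$-convex and gives $A=\{|\xi|\le\delta,\ s=0\}$.

The cone $M(\xi,0)$ consists of the vectors $(2\kappa_1\xi,\kappa_2)$ with $\kappa\in H^*T_+^*$ and $\kappa_1(|\xi|^2-\delta^2)=0$. If $|u|>\tau\delta$, the optimality condition holds at $\xi=\delta u/|u|$ with $\kappa_1>0$ and $\kappa_2=t$. If $|u|\le\tau\delta$, then $(u,0)$ is a minimizer, and the condition forces $\kappa_1=0$. It can then be met exactly when $t\le0$. □

Let $\mathcal K_4\subset\mathbb R^4$ be the closed convex cone whose dual is

$$\mathcal K_4^*=\{\lambda\in\mathbb R^4_+:\ \lambda_1^2\le4\lambda_2\lambda_3,\ \ \lambda_2^2\le\lambda_3\lambda_4\}.$$

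**Lemma 6.** *There is a problem over $\mathcal K_4$ with objective $\frac12|x|^2$ and $\mathcal F=\{u=0,\ t>0\}$.*

*Proof.* Take $Z_+=\mathbb R_+^2$, $K(\xi,s)=(|\xi|^2,s)$ and $H(z)=(z_1,z_2,-1,0)$. Then $\lambda G=\lambda_1|\xi|^2+\lambda_2s-\lambda_3$. For $\lambda\in\mathcal K_4^*$ this is nonpositive on $\{s+|\xi|^4\le0\}$. The vectors $(2r,1,r^2,r^{-2})\in\mathcal K_4^*$, $r>0$, show that this set is exactly $A$.

Taking $r=|\xi|^2$ shows that $M(x)=N_A(x)$ at every boundary point $x\neq0$. At the origin, complementarity forces $\lambda_3=0$, and hence $\lambda_1=\lambda_2=0$. So $M(0)=\{0\}$, and Lemma 1 gives $\mathcal F=N_A(0)\setminus\{0\}$. □

## 4. Characterizations and lower bounds for test sets

We consider four classes of problems on $\mathbb R^n$ over $\mathcal K$:

- $\mathcal P_{\rm lf}(\mathcal K)$: the feasible set contains no line;
- $\mathcal P_{\rm sc}(\mathcal K)$: the objective is strongly convex on the feasible set;
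- $\mathcal P_{\rm fin}(\mathcal K)$: every $(\mathrm{CCP}_{x^*})$ has a finite value;
- $\mathcal P_{\rm all}(\mathcal K)$: no condition beyond (A).

**Theorem 4 (Characterization of test sets).** *A set $\mathcal V\subset\mathbb R^n$ is a test set for one of the classes below if and only if it meets every member of the indicated family.*

| Class | $\mathcal K$ polyhedral | $\mathcal K$ not polyhedral |
|---|---|---|
| $\mathcal P_{\rm lf}$ | cones | rays |
| $\mathcal P_{\rm sc}$ | paraboloids | half-cylinders if $\mathcal K$ is standard; rays if $\mathcal K=\mathcal K_4$ |
| $\mathcal P_{\rm fin}$ | epigraphs | rays |
| $\mathcal P_{\rm all}$ | rays | rays |

*Proof.* A test set is a set meeting every nonempty failure set of the class. Theorems 1–3 give sufficiency in each case.

For necessity, we show that each member of the indicated family contains a nonempty failure set of the class. Adding a linear term to $g$ translates $\mathcal F$, and an orthogonal change of variables rotates it. Both operations preserve the four classes.

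The polyhedral column now follows from Lemma 4. For a general epigraph, first replace $\omega$ by $\omega+|\cdot|^2$. In the other column, Lemma 5 with $\tau=0$ covers $\mathcal P_{\rm lf}$, $\mathcal P_{\rm fin}$ and $\mathcal P_{\rm all}$. For $\mathcal P_{\rm sc}$, use Lemma 5 with $\tau=1$ and small $\delta$, or Lemma 6. □

The first three families translate into approximation conditions.

**Lemma 7.** *A set $\mathcal V$ meets all cones, all paraboloids, or all epigraphs if and only if for each unit vector $e$ there are $v_k\in\mathcal V$ and $t_k\to\infty$ such that $|v_k-t_ke|$ is, respectively,*

$$o(t_k),\qquad o(t_k^{1/2}),\qquad O(1).$$

*Proof.* Such a sequence eventually enters every set of the corresponding family with axis $e$. For cones and paraboloids, the converse follows by letting $C\to\infty$.

Suppose that no sequence of the third kind exists for $e$. Then for each integer $j\ge0$ there is $h_j\ge0$ with $t\le h_j$ whenever $u+te\in\mathcal V$ and $|u|\le j+1$. The locally finite sum $\omega(u)=\sum_jh_j\max\{0,|u|-j+1\}$ defines an epigraph that misses $\mathcal V$. □

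**Theorem 5 (Sharp size bounds).** *Let $0<\rho_1\le\rho_2\le\cdots$ tend to infinity. Points $v_k\in\mathbb R^n$ with $|v_k|=\rho_k$ can be chosen so that $\{v_k\}$ meets*

(a) *all cones, with no condition on $(\rho_k)$;*

(b) *all paraboloids, if and only if $\sum_k\rho_k^{-(n-1)/2}=\infty$;*

(c) *all epigraphs, if and only if $\sum_k\rho_k^{-(n-1)}=\infty$;*

(d) *all half-cylinders, if and only if $\sum_k\rho_k^{-(n-1)}=\infty$.*

*The least Hausdorff dimension of a set meeting all rays is $n-1$.*

*Proof.* Put $\theta=0,\frac12,1,1$ in cases (a)–(d), respectively. Every epigraph contains a half-cylinder, so a set as in (d) is also a set as in (c).

*Necessity.* In cases (b)–(d), Lemma 7 shows that each unit vector $e$ has an integer $C$ with $|e-v_k/\rho_k|\le C\rho_k^{-\theta}$ for infinitely many $k$. If $\sum\rho_k^{-\theta(n-1)}$ converged, the Borel–Cantelli lemma would make the set of such $e$ null for each $C$. This is impossible.

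*Sufficiency.* Let $r_1\ge r_2\ge\cdots>0$ satisfy $\sum r_k^{n-1}=\infty$. We first observe that finitely many caps $\{e:|e-e_k|<r_k\}$ can cover the unit sphere. Indeed, choose each center outside the preceding caps. If the process never stopped, the caps of radii $r_k/2$ would be disjoint and have infinite total measure.

For (a) and (b), split the indices into consecutive finite blocks, so that the $m$th block covers the sphere by caps of radii $\rho_k^{-\theta}/m$. Put $v_k=\rho_ke_k$. For any $e$, some $k$ in the $m$th block satisfies $|v_k-\rho_ke|<\rho_k^{1-\theta}/m$, and Lemma 7 applies.

For (d), fix a dense sequence $(a_m)$ in $\mathbb R^n$. Choose disjoint finite blocks such that, in the $m$th block, $\rho_k>|a_m|$ and caps of radii $1/(m\rho_k)$ cover the sphere. In this block put $v_k=a_m+s_ke_k$, with $s_k\in(0,2\rho_k]$ determined by $|v_k|=\rho_k$. Choose the remaining $v_k$ arbitrarily with the prescribed norms. Every ray from $a_m$ then passes within $2/m$ of some $v_k$. Hence $\{v_k\}$ meets every half-cylinder.

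Finally, a set meeting all rays projects onto a hyperplane, so its dimension is at least $n-1$. The union of the spheres of integer radius about the origin attains this bound. □

**Remark 2.** Meeting all half-cylinders is a visibility condition of the kind studied by Boshernitzan and Solomon (2018), who also relate visibility to the size of the obstacle set. The measure and covering arguments above are standard. Theorem 4 is what turns them into bounds for duality.

**Remark 3.** Differentiability of $G$ cannot be dropped from Theorem 2. Take the objective $\frac12|x|^2$ and the single finite convex constraint

$$G(\xi,s)=\sup_w\,\min\{|w|,1\}\,\big(s+2\langle w,\xi\rangle-|w|^2\big)\le0.$$

The feasible set is $\{s+|\xi|^2\le0\}$. At each boundary point other than $0$, the term $w=\xi$ supplies a multiplier. Since $G(0,s)\le s^{3/2}$ for $s>0$, (1) fails at $(0,t)$ for every $t>0$. The failure set is a single ray.

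## 5. Applications

### 5.1. Duality for DC composed problems

Dang and Tran (2026, Theorem 10) prove Toland–Fenchel–Lagrange duality for the objective $f\circ F+g-h$ under the assumption that $\mathcal Q$ is closed. Suppose that the convex part of the problem lies in a class of Theorem 4, and that $\mathcal V$ is a test set for this class. By their Theorem 7 and Corollary 4, closedness regarding $\mathcal V\times\mathbb R$ already implies that $\mathcal Q$ is closed. For example, under (A), with $T_+$ polyhedral and $p$ finite everywhere, closedness regarding $\mathbb Z^n\times\mathbb R$ is enough.

### 5.2. Special cases

All lattices below have full rank.

**Corollary 1 (Lattices).** (a) *The lattice $\mathbb Z^n$ is a test set for $\mathcal P_{\rm sc}(\mathcal K)$ if and only if $\mathcal K$ is polyhedral. The same holds for $\mathcal P_{\rm lf}(\mathcal K)$ and $\mathcal P_{\rm fin}(\mathcal K)$.*

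(b) *If $\mathcal K$ is standard and not polyhedral, the least number of lattices whose union is a test set for $\mathcal P_{\rm sc}(\mathcal K)$ is $n$.*

*Proof.* (a) Every point is within $\sqrt n/2$ of $\mathbb Z^n$, so all three conditions of Lemma 7 hold. If $\mathcal K$ is not polyhedral, Lemma 5 and a translation give a problem in all three classes with $\emptyset\neq\mathcal F\subset\{0<x_1^*<1\}$.

(b) Given $n-1$ lattices, choose a nonzero vector $\zeta_i$ in each dual lattice. Choose a unit vector $e$ orthogonal to all $\zeta_i$, and a point $a$ with $\langle\zeta_i,a\rangle\notin\mathbb Z$ for all $i$. A thin half-cylinder about $a+\mathbb R_+e$ misses the union.

Next, choose invertible matrices $S_1,\dots,S_n$ with $\det(S_1z_1,\dots,S_nz_n)\neq0$ for all nonzero $z_1,\dots,z_n\in\mathbb Z^n$. This excludes only countably many proper algebraic sets. Let $\Lambda_i$ be the lattice dual to $S_i\mathbb Z^n$. For each unit vector $e$, some $S_i\mathbb Z^n$ has no nonzero vector orthogonal to $e$. By Kronecker's theorem, every ray in direction $e$ is dense modulo $\Lambda_i$. So $\bigcup_i\Lambda_i$ meets every half-cylinder. □

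The lattice argument in (b) comes from the theory of dense forests (Adiceam et al., 2022; Shirandami, 2023).

**Corollary 2 (Powers).** *Let $\mathcal K$ be polyhedral and let $j$ be a positive integer. The set of vectors $(\pm m_1^j,\dots,\pm m_n^j)$, with nonnegative integers $m_i$, is a test set for $\mathcal P_{\rm sc}(\mathcal K)$ if and only if $j<2n/(n-1)$. Thus squares suffice for every $n\ge2$, cubes only for $n=2$, and higher powers never.*

*Proof.* Given a unit vector $e$, put $\beta_i=\operatorname{sgn}(e_i)|e_i|^{1/j}$. Dirichlet's theorem gives arbitrarily large $t$ and $z\in\mathbb Z^n$ with $|z-t\beta|=O(t^{-1/(n-1)})$. The vector $v=(\operatorname{sgn}(z_i)|z_i|^j)_i$ satisfies

$$|v-t^je|=O(t^{\,j-n/(n-1)}).$$

This is $o(t^{j/2})$ when $j<2n/(n-1)$, so Lemma 7 applies.

Conversely, there are positive numbers $\beta_2,\dots,\beta_n,c$ with $\max_{i\ge2}|m_i-\beta_im_1|\ge c\,m_1^{-1/(n-1)}$ for all integers $m_i$ with $m_1\ge1$ (Cassels, 1957). Let $e$ be the unit vector in the direction $(1,\beta_2^j,\dots,\beta_n^j)$. For a test set, Lemma 7 would give a sequence with $m_1\to\infty$ and $|m_i^j-\beta_i^jm_1^j|=o(m_1^{j/2})$. Then $|m_i-\beta_im_1|=o(m_1^{1-j/2})$, which is impossible for $j\ge2n/(n-1)$. □

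### 5.3. An illustrative example in the plane

Consider

$$\min\ \tfrac12(\xi^2+s^2)\quad\text{subject to}\quad\begin{pmatrix}(3\xi-1)(2-3\xi)&s\\ s&0\end{pmatrix}\succeq0 .$$

The feasible set is $[\frac13,\frac23]\times\{0\}$. The functions $\lambda G$ have the form $\kappa_1(3\xi-1)(3\xi-2)+\kappa_2s$, where either $\kappa_1>0$ or $\kappa=0$. For a perturbation $(u,t)$, the optimality condition requires $\kappa_2=t$. It also requires $\kappa_1>0$ if $u\notin[\frac13,\frac23]$, and $\kappa_1=0$ otherwise. Hence

$$\mathcal F=[\tfrac13,\tfrac23]\times(\mathbb R\setminus\{0\}).$$

Strong duality holds for every integer perturbation and fails at $(\frac12,1)$. By Corollary 1, this cannot happen for any description of the same feasible set by finitely many differentiable convex scalar inequalities.

## 6. Conclusion

Under (A), and for the classes in Theorem 4, we have determined exactly how far the hypothesis $\mathcal V=X^*$ can be weakened. For strongly convex objectives, a test set with prescribed norms $\rho_k\to\infty$ exists over a polyhedral cone exactly when $\sum\rho_k^{-(n-1)/2}$ diverges. Over any other standard cone, it exists exactly when $\sum\rho_k^{-(n-1)}$ diverges. Over $\mathcal K_4$ no countable test set exists, so "three" in the definition of a standard cone cannot be replaced by "four".

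We have not classified the test sets for $\mathcal P_{\rm sc}(\mathcal K)$ over the remaining cones. For these, meeting all half-cylinders is necessary by Lemma 5, and meeting all rays is sufficient by Theorem 1.

## References

Adiceam, F., Solomon, Y., Weiss, B. (2022). Cut-and-project quasicrystals, lattices and dense forests. *J. London Math. Soc.* 105, 1167–1199.

Borwein, J. M., Wolkowicz, H. (1981). Regularizing the abstract convex program. *J. Math. Anal. Appl.* 83, 495–530.

Boshernitzan, M., Solomon, Y. (2018). On visibility problems with an infinite discrete set of obstacles. arXiv preprint.

Bot, R. I. (2010). *Conjugate Duality in Convex Optimization.* Springer, Berlin.

Burachik, R. S., Jeyakumar, V., Wu, Z.-Y. (2006). Necessary and sufficient conditions for stable conjugate duality. *Nonlinear Anal.* 64, 1998–2006.

Burke, J. V., Deng, S. (2009). Weak sharp minima revisited, Part III: error bounds for differentiable convex inclusions. *Math. Program.* 116, 37–56.

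Cassels, J. W. S. (1957). *An Introduction to Diophantine Approximation.* Cambridge University Press.

Dang, H. L., Tran, H. M. (2026). Stable strong duality for composed optimization problems with composed constraints. *Dong Thap University Journal of Science, Natural Sciences Issue*, Online First. https://doi.org/10.52714/dthu.ns.2670.1925

Dinh, N., Goberna, M. A., Volle, M. (2025). Primal and dual characterizations for Farkas type lemmas in terms of closedness criteria. arXiv:2503.04226.

Jeyakumar, V., Li, G. Y. (2009). Stable zero duality gaps in convex programming: complete dual characterisations with applications to semidefinite programs. *J. Math. Anal. Appl.* 360, 156–167.

Li, W. (1997). Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities. *SIAM J. Optim.* 7, 966–978.

Liu, M., Pataki, G. (2018). Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. *Math. Program.* 167, 435–480.

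Mirkil, H. (1957). New characterizations of polyhedral cones. *Canad. J. Math.* 9, 1–4.

Pataki, G. (2007). On the closedness of the linear image of a closed convex cone. *Math. Oper. Res.* 32, 395–412.

Pataki, G. (2017). Bad semidefinite programs: they all look the same. *SIAM J. Optim.* 27, 146–172.

Rockafellar, R. T. (1970). *Convex Analysis.* Princeton University Press.

Shirandami, V. (2023). Dense forests constructed from grids. *Math. Z.* 305.
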